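# A SHORT CONVERGENCE PROOF FOR THE MODULUS-BASED CIRCULANT AND SKEW-CIRCULANT SPLITTING ITERATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Li introduced the modulus-based circulant and skew-circulant splitting (MCSCS) method for linear complementarity problems with a real Toeplitz matrix whose circulant and skew-circulant parts are positive definite. We give a short, self-contained proof of their theorem that the method converges when sufficiently many inner steps are taken. The proof estimates the fixed-point residual by two triangle inequalities, and it yields the existence of the solution at the same time. The printed theorem needs one correction: its bound on the inner iteration must also hold at the smallest permitted number of steps. An example of order five shows that the statement is false without this correction.

**Key words.** linear complementarity problem, Toeplitz matrix, modulus-based iteration, circulant and skew-circulant splitting, fixed-point residual

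**AMS subject classifications.** 65F10, 65H10, 90C33

## 1. Introduction

Linear complementarity problems (LCPs) with Toeplitz matrices occur in contact mechanics; see [12] and its references. Modulus methods solve an LCP by passing to an absolute value equation (AVE). The idea goes back to van Bokhoven [11]. Dong and Jiang [5] studied a version with a parameter, and Bai [1] developed the general matrix splitting framework.

Each Picard step for an AVE is a linear system, which can be solved approximately by an inner iteration. Bai and Yang [2] used the Hermitian and skew-Hermitian splitting in this way for weakly nonlinear systems. Salkuyeh [10] applied their scheme to AVEs, and Miao, Xiong, and Wen [8] gave a single-step variant. For Toeplitz matrices, Gu et al. [7] took the circulant and skew-circulant splitting (CSCS) of Ng [9] as the inner solver. Wu and Li [12] carried this construction over to the LCP. Their main result, [12, Theorem 3.1], concerns the global convergence of the resulting MCSCS method.

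The convergence proofs for the inexact Picard methods in [7, 8, 12] follow a common plan. They start from a solution whose existence is supplied separately, and they expand both this solution and the new iterate in powers of the inner iteration matrix. They then evaluate a matrix geometric sum by means of a one-step splitting, and regroup the terms to estimate the error.

In this paper, we estimate the residual in place of the error. One subtraction describes the whole inner loop, and two triangle inequalities show that the residual decreases geometrically. The expansions, the auxiliary splitting, and the matrix sum all disappear. Since the solution is obtained as the limit, we also need no existence theorem for LCPs and only one direction of the modulus reformulation. Both auxiliary facts that we use are proved in Lemma 2.1.

The ingredients are classical. Measuring inner accuracy against the current residual comes from inexact Newton methods [4], where Ferreira and Svaiter [6, Lemma 4.1] likewise bound first the step and then the new residual. Birken [3] studied such criteria for Picard iterations. Our last step is the Cauchy sequence argument of the contraction principle. The contribution here is the use of these ideas to simplify the proof of the MCSCS theorem, together with an example that corrects an endpoint in its statement.

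Section 2 fixes the notation and proves the lemma. Section 3 contains the method and the convergence theorem. Section 4 compares our hypothesis with the printed one and gives the example, and Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $|x|$ for the componentwise absolute value. A real matrix $M$, not necessarily symmetric, is positive definite if $u^TMu>0$ for all real $u\ne0$. In that case $\beta I+M$ is nonsingular for every $\beta\ge 0$.

Let $A=(a_{i-j})\in\mathbb R^{n\times n}$ be a Toeplitz matrix. Its circulant part $C=(c_{i-j})$ and skew-circulant part $S=(s_{i-j})$ are defined [9] by $c_0=s_0=a_0/2$ and

$$
c_j=\frac{a_j+a_{j-n\operatorname{sgn}j}}{2},\qquad
s_j=\frac{a_j-a_{j-n\operatorname{sgn}j}}{2},\qquad 0<|j|<n. \tag{2.1}
$$

Thus $A=C+S$. Both parts are normal matrices, so for them our definition of positive definiteness agrees with the one in [12], namely that all eigenvalues have positive real parts.

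For $q\in\mathbb R^n$, the problem $\mathrm{LCP}(q,A)$ asks for $z\in\mathbb R^n$ with

$$
z\ge0,\qquad w=Az+q\ge0,\qquad z^Tw=0. \tag{2.2}
$$

For positive definite $A$ and $\alpha>0$, put

$$
T(x)=(\alpha I+A)^{-1}\big((\alpha I-A)|x|-q\big),\qquad
\zeta=\|(\alpha I+A)^{-1}(\alpha I-A)\|.
$$

The following facts are standard; compare [1, 5, 11].

**LEMMA 2.1.** *Let $A\in\mathbb R^{n\times n}$ be positive definite, and let $\alpha>0$.*

1. *We have $\zeta<1$, and $\|T(x)-T(y)\|\le\zeta\|x-y\|$ for all $x,y\in\mathbb R^n$.*
2. *If $x=T(x)$, then $z=|x|+x$ solves $\mathrm{LCP}(q,A)$, and there is no other solution.*

*Proof.* 1. For a unit vector $v$, let $u=(\alpha I+A)^{-1}v$. Then

$$
1-\|(\alpha I-A)u\|^2=\|(\alpha I+A)u\|^2-\|(\alpha I-A)u\|^2=4\alpha\,u^TAu>0.
$$

The two factors in the definition of $\zeta$ commute and the norm is attained at some $v$, so $\zeta<1$. The Lipschitz bound follows from $\big\||x|-|y|\big\|\le\|x-y\|$.

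2. The equation $x=T(x)$ says that $w=Az+q$ equals $\alpha(|x|-x)$, which gives (2.2). If $z',w'$ also satisfy (2.2), then

$$
(z-z')^TA(z-z')=(z-z')^T(w-w')=-z^Tw'-(z')^Tw\le0,
$$

so $z'=z$. □

## 3. Convergence of the modulus-based CSCS iteration method

We state the method without a stopping test, so that it generates an infinite sequence.

**METHOD 1** (MCSCS [12]). Let $\alpha,\sigma>0$, a vector $x^0\in\mathbb R^n$, and positive integers $l_0,l_1,\dots$ be given. For $k=0,1,\dots$, perform the following steps.

*Step 1:* Put $x^{k,0}=x^k$ and $b^k=(\alpha I-A)|x^k|-q$.

*Step 2:* For $l=0,\dots,l_k-1$, solve

$$
\begin{cases}
(\alpha I+\sigma I+C)\,x^{k,l+\frac12}=(\sigma I-S)\,x^{k,l}+b^k,\\[2pt]
(\alpha I+\sigma I+S)\,x^{k,l+1}=(\sigma I-C)\,x^{k,l+\frac12}+b^k.
\end{cases} \tag{3.1}
$$

*Step 3:* Put $x^{k+1}=x^{k,l_k}$ and $z^{k+1}=|x^{k+1}|+x^{k+1}$.

The iteration matrix of (3.1) is

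$$
W=(\alpha I+\sigma I+S)^{-1}(\sigma I-C)(\alpha I+\sigma I+C)^{-1}(\sigma I-S).
$$

**THEOREM 3.1.** *Let $A\in\mathbb R^{n\times n}$ be a positive definite Toeplitz matrix whose parts $C$ and $S$ in (2.1) are positive definite. Let $q\in\mathbb R^n$ and $\alpha,\sigma>0$, and suppose that*

$$
\limsup_{k\to\infty}\|W^{l_k}\|<\frac{1-\zeta}{1+\zeta}. \tag{3.2}
$$

*Then $\mathrm{LCP}(q,A)$ has exactly one solution $z^*$, and the iterates $z^k$ of Method 1 converge to $z^*$ for every $x^0\in\mathbb R^n$. In particular, this holds if there is a positive integer $N$ with*

$$
\liminf_{k\to\infty}l_k\ge N\qquad\text{and}\qquad
\|W\|^s<\frac{1-\zeta}{1+\zeta}\quad\text{for all } s\ge N. \tag{3.3}
$$

*Proof.* Under (3.3) we have $\|W\|<1$, so $\|W^{l_k}\|\le\|W\|^N$ for large $k$, and (3.2) follows. Assume (3.2), and fix $\theta<\frac{1-\zeta}{1+\zeta}$ with $\|W^{l_k}\|\le\theta$ for all large $k$.

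The vector $y=T(x^k)$ satisfies $(\alpha I+C+S)y=b^k$. Hence both equations in (3.1) hold with $y$ in place of every inner iterate. Subtracting gives $x^{k,l+1}-y=W(x^{k,l}-y)$, and therefore

$$
x^{k+1}-T(x^k)=W^{l_k}\big(x^k-T(x^k)\big). \tag{3.4}
$$

Let $r_k=\|x^k-T(x^k)\|$. For large $k$, equation (3.4) and the first part of Lemma 2.1 give

$$
\begin{aligned}
\|x^{k+1}-x^k\|&\le\|x^{k+1}-T(x^k)\|+r_k\le(1+\theta)\,r_k,\\
r_{k+1}&\le\|x^{k+1}-T(x^k)\|+\|T(x^k)-T(x^{k+1})\|\le\big(\theta+\zeta(1+\theta)\big)\,r_k.
\end{aligned}
$$

By the choice of $\theta$, we have $\theta+\zeta(1+\theta)<1$. The second line thus gives $\sum_k r_k<\infty$, and the first then shows that $\{x^k\}$ is a Cauchy sequence. Its limit satisfies $x^*=T(x^*)$, because $r_k\to0$ and $T$ is continuous. Hence $z^k\to|x^*|+x^*$, which is the unique solution by the second part of Lemma 2.1. □

## 4. The number of inner steps

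Condition (3.3) is the hypothesis of [12, Theorem 3.1], except that the range printed there is $s>N$. The proof in [12] applies the inequality at $s=l_k$, which may equal $N$, so it too requires $s\ge N$. The corresponding theorems in [7, 8] are stated with $s\ge N$. Like (3.2), they use the norm of the power, which is at most the power of the norm.

Under the printed hypothesis there are three cases.

- **Case I:** $\liminf l_k>N$. Theorem 3.1 applies, with $N+1$ in place of $N$.
- **Case II:** $\liminf l_k=N$, and the inequality also holds at $s=N$. Theorem 3.1 applies directly.
- **Case III:** $\liminf l_k=N$, and the inequality fails at $s=N$. Here the printed conclusion is false in general, as the next example shows.

**EXAMPLE 4.1.** Let $n=5$ and $e=(1,1,1,1,1)^T$, and take

$$
A=8I+4ee^T,\qquad q=-112\,e,\qquad \alpha=1,\qquad\sigma=7,\qquad l_k=N=1\ \text{ for all }k.
$$

By (2.1), $C=2I+4ee^T$ and $S=6I$. All three matrices are symmetric positive definite, and the solution of the LCP is $z^*=4e$. The matrix $W=\frac1{14}(7I-C)(8I+C)^{-1}$ is symmetric as well. The eigenvalues are as follows.

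| eigenspace | $A$ | $C$ | $(I+A)^{-1}(I-A)$ | $W$ |
|---|---|---|---|---|
| $\operatorname{span}\{e\}$ | $28$ | $22$ | $-27/29$ | $-1/28$ |
| $e^\perp$ | $8$ | $2$ | $-7/9$ | $1/28$ |

Therefore $\zeta=27/29$ and

$$
\|W\|=\frac1{28}=\frac{1-\zeta}{1+\zeta}.
$$

It follows that $\|W\|^s<\frac{1-\zeta}{1+\zeta}$ for every real $s>N$, so all the printed hypotheses hold.

If $x^k=te$ with $t\ge0$, then $b^k=(112-27t)e$, and (3.1) becomes

$$
30\,x^{k,\frac12}=(112-26t)\,e,\qquad
14\,x^{k+1}=-15\,x^{k,\frac12}+b^k=(56-14t)\,e.
$$

Hence $x^{k+1}=(4-t)e$. For $x^0=e$, the iterates $x^k$ alternate between $e$ and $3e$. The vectors $z^k$ alternate between $2e$ and $6e$ and do not converge.

The same example shows that the strict inequality in (3.2) cannot be replaced by a non-strict one.

## 5. Conclusions

For positive definite $C$ and $S$, the convergence of the MCSCS method under (3.2) follows from identity (3.4) and two triangle inequalities for the residual. The argument also constructs the solution of the LCP. It proves the theorem of Wu and Li in every case except the endpoint case of Section 4, where the printed statement has a counterexample.

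## REFERENCES

[1] Z.-Z. BAI, *Modulus-based matrix splitting iteration methods for linear complementarity problems*, Numer. Linear Algebra Appl., 17 (2010), pp. 917–933.

[2] Z.-Z. BAI AND X. YANG, *On HSS-based iteration methods for weakly nonlinear systems*, Appl. Numer. Math., 59 (2009), pp. 2923–2936.

[3] P. BIRKEN, *Termination criteria for inexact fixed point schemes*, arXiv:1309.7766.

[4] R. S. DEMBO, S. C. EISENSTAT, AND T. STEIHAUG, *Inexact Newton methods*, SIAM J. Numer. Anal., 19 (1982), pp. 400–408.

[5] J.-L. DONG AND M.-Q. JIANG, *A modified modulus method for symmetric positive-definite linear complementarity problems*, Numer. Linear Algebra Appl., 16 (2009), pp. 129–143.

[6] O. P. FERREIRA AND B. F. SVAITER, *A robust Kantorovich's theorem on inexact Newton method with relative residual error tolerance*, arXiv:1110.3430.

[7] X.-M. GU, T.-Z. HUANG, H.-B. LI, S.-F. WANG, AND L. LI, *Two CSCS-based iteration methods for solving absolute value equations*, J. Appl. Anal. Comput., 7 (2017), pp. 1336–1356; arXiv:1404.1678.

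[8] S.-X. MIAO, X.-T. XIONG, AND J. WEN, *An inexact Picard iteration method for absolute value equation*, arXiv:1509.09102.

[9] M. K. NG, *Circulant and skew-circulant splitting methods for Toeplitz systems*, J. Comput. Appl. Math., 159 (2003), pp. 101–108.

[10] D. K. SALKUYEH, *The Picard–HSS iteration method for absolute value equations*, Optim. Lett., 8 (2014), pp. 2191–2202.

[11] W. M. G. VAN BOKHOVEN, *Piecewise-Linear Modelling and Analysis*, Ph.D. thesis, Eindhoven University of Technology, 1981.

[12] M. WU AND C. LI, *Modulus-based circulant and skew-circulant splitting iteration method for the linear complementarity problem with a Toeplitz matrix*, Electron. Trans. Numer. Anal., 55 (2022), pp. 391–400.
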